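# Greedy Contextual Bandits Beyond Two Arms: Necessary and Sufficient User Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

A diverse user population can make exploration unnecessary. For linear contextual bandits in which all arms share the user's context, Bastani, Bayati and Khosravi proved this for two arms. For more arms, it has remained open when the greedy learner succeeds. We show that the answer depends on the number of arms $K\ge3$ and the dimension $d$ of the user population. With Gaussian noise and contexts that surround the origin, greedy ridge regression has sublinear regret on almost every instance if $d\ge K-1$, and linear regret otherwise. Its regret is logarithmic when $d>2K-4$. Between these thresholds it is $T^{2-d/(K-2)+o(1)}$, except that for the single pair $(K,d)=(4,3)$ we prove only the upper bound. The proof rests on a decision-relevant form of diversity: the users who select a neglected arm always span the directions that can bring it back into use.

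## 1. Introduction

Many personalized systems give each user the option that currently looks best and learn only from the resulting feedback. Such a *greedy* learner may abandon a good option after a few unlucky observations. User heterogeneity offers some protection, because an option that looks poor to most users may still look best to a few.

The theory of this protection is incomplete in the basic model where a user $x\in\mathbb R^d$ receives mean reward $x^\top\beta_i$ from arm $i$. Bastani, Bayati and Khosravi (2021) prove logarithmic regret for two arms under covariate diversity. For more arms, they prove success only with some probability, and they add a test that switches to an exploring algorithm. Later guarantees for many arms require separate randomness in each arm's features (Kannan et al., 2018; Kim and Oh, 2024), which a shared context does not provide.

We approach the question through an idea of Kang (2026) from personalized alignment: users need to span only those directions of estimation error that matter for decisions. In that work a softened sampling policy shows every response to every user. A purely greedy learner has no such coverage. Each arm is observed only through the users who choose it, and their second-moment matrix can be arbitrarily close to singular. We prove that these self-selected users nevertheless always span the directions normal to the affine hull of the competing estimates. This suffices to correct a neglected arm after few pulls.

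The remaining cost is the wait for those pulls. An estimate at distance $\delta$ from the convex hull of its competitors may wait $\delta^{-(K-2)}$ rounds. We show that an estimate comes this close with probability about $\delta^{d-K+2}$. The two exponents give the following expected regret on almost every instance.

| User dimension | Regret of greedy |
|---|---|
| $d\le K-2$ | $\Theta(T)$ |
| $K-1\le d\le 2K-4$ | $T^{2-d/(K-2)+o(1)}$ (upper bound only if $(K,d)=(4,3)$) |
| $d\ge 2K-3$ | $O(\log T)$ |

With five arms, for example, the regret exponent is $1,\frac23,\frac13,0$ in dimensions $3,4,5,6$. To our knowledge, even sublinear expected regret was not previously known in this model for any $K\ge3$.

Section 2 gives the model, and Section 3 introduces regret and the geometry of choice. Section 4 states the diversity lemma and the main results. Appendix A discusses related work, and Appendices B and C contain the proofs.

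## 2. Setup

### 2.1 Interaction model (users, arms, rewards)

An instance is a tuple $B=(\beta_1,\dots,\beta_K)\in(\mathbb R^d)^K$, with $K\ge3$. In round $s$ a user $x_s\sim P$ arrives, independently of the past. The learner chooses an arm $a_s$ and observes
$$y_s=x_s^\top\beta_{a_s}+\varepsilon_s .$$
We write $\mathcal F_s$ for the history of the first $s$ rounds, and set
$$m=K-2,\qquad q=d-m,\qquad A_i=\operatorname{aff}\{\beta_j:j\ne i\}.$$
When $B$ is affinely independent, $A_i$ has dimension $m$ and codimension $q$.

### 2.2 Regularity conditions

**(C1) Users surround the origin.** The law $P$ is supported in the unit ball. It has a bounded density, which is bounded below by a positive constant on some ball $\{|x|\le r_0\}$.

**(C2) Gaussian noise.** The $\varepsilon_s$ are i.i.d. $N(0,1)$ and independent of the users.

Condition (C1) is a sufficient condition for covariate diversity given by Bastani et al. (2021). The unit radius and unit variance are normalizations. We assume both conditions throughout.

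## 3. Decision framework

### 3.1 Regret

The expected regret on the instance $B$ is
$$R_B(T)=\mathbb E_B\sum_{s=1}^T\Big(\max_i x_s^\top\beta_i-x_s^\top\beta_{a_s}\Big).$$
"Almost every $B$" refers to Lebesgue measure. We say that $B$ is in *general position* if every $\min\{K,d+1\}$ of its points are affinely independent. Almost every $B$ has this property.

### 3.2 Choice cones and decoys

For a point $z$ and a finite nonempty set $Y$, the users who prefer $z$ to all of $Y$ form the cone
$$\mathcal C(z;Y)=\{x:x^\top z\ge x^\top y\ \text{ for all }y\in Y\}.$$
Let $N(Y)$ be the orthogonal complement of $\operatorname{span}\{y-y':y,y'\in Y\}$. We write $\Pi_N$ for the orthogonal projection onto a subspace $N$.

If $z$ is the midpoint of two distinct points of $Y$, then $\mathcal C(z;Y)$ is a null set. So for every $K\ge3$ there are *decoys*: estimates under which a useful arm is never played and no observation exposes the error. The question is how often greedy comes near one.

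## 4. Online greedy learning

### 4.1 The learner

Fix any $\lambda>0$ and any integer $n_0\ge1$. The ridge estimate of arm $i$ after $s$ rounds is
$$b_i(s)=V_i(s)^{-1}\!\!\sum_{u\le s:\,a_u=i}\!\!x_uy_u,\qquad V_i(s)=\lambda I+\!\!\sum_{u\le s:\,a_u=i}\!\!x_ux_u^\top .$$
The learner first plays each arm $n_0$ times in a fixed order. After this warm start it plays
$$a_{s+1}\in\arg\max_i\,x_{s+1}^\top b_i(s).$$
The estimates are then almost surely distinct, so ties have probability zero. We write $e_i=b_i-\beta_i$, and $b_S,\beta_S$ for the points indexed by a set $S$ of arms.

### 4.2 Decision-relevant diversity of self-selected users

**Lemma 4.1 (Selection preserves the normal directions).** Let $\mathcal C=\mathcal C(z;Y)$ have positive probability, and suppose $N=N(Y)\neq\{0\}$. For every measurable $g\ge0$,
$$\mathbb E[g(x)\mid x\in\mathcal C]\le C\sup_{w\in N^\perp}\int_N g(w+v)\,\mathbf 1\{|w+v|\le1\}\,dv, \tag{1}$$
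where $C$ depends only on $P$. The same holds for $\mathcal C=\mathbb R^d$. In particular, for all $e$ with $\Pi_Ne\ne0$ and all $u>0$,
$$P\big(|x^\top e|\le u\mid x\in\mathcal C\big)\le Cu/|\Pi_Ne|. \tag{2}$$

*Proof.* See Appendix B. ∎

By (2), the matrix $G=\mathbb E[xx^\top\mid x\in\mathcal C]$ satisfies $e^\top Ge\ge c|\Pi_Ne|^2$, however thin the cone is. This is the counterpart of Kang's diversity modulus for a self-selected population. The normal directions are the relevant ones because moving an estimate away from $\operatorname{aff}Y$ gives its arm a substantial share of users.

### 4.3 Main results

**Theorem 4.2 (Upper bounds).** Let $3\le K\le d+1$. For almost every $B$:

1. If $d>2(K-2)$, then $R_B(T)=O(\log T)$.
2. Otherwise, $R_B(T)=O(T^\gamma)$ for every $\gamma>2-d/(K-2)$.

If $K=3$, then $R_B(T)=O(\log T)$ for every affinely independent $B$.

*Proof sketch.* By Lemma 4.1, poorly estimated arms are played only polylogarithmically often. A long failure is therefore a stall, during which one estimate is frozen near $A_i$. We bound the probability of landing there by a recursion for negative moments of the distance to $A_i$. The full proof is in Appendices C.1–C.5.

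**Theorem 4.3 (Lower bounds).** Let $B$ be in general position. There is $c>0$ such that, for all large $T$:

1. If $K\ge d+2$, then $R_B(T)\ge cT$.
2. If $5\le K\le d+1$, then $R_B(T)\ge cT^{2-d/(K-2)}$.

*Proof sketch.* In the second case, the warm start leaves one estimate within $\delta$ of the hull of the other true vectors with probability at least of order $\delta^q$. The other estimates can then converge before that arm is played again, after which it waits $\delta^{-m}$ rounds. The full proof is in Appendix C.6.

The constants may depend on $B,P,\lambda$ and $n_0$. The exponents do not, so no fixed warm start improves them.

**Corollary 4.4 (Characterization).** For almost every $B$, greedy has sublinear regret if and only if $d\ge K-1$. If $(K,d)\ne(4,3)$, then for almost every $B$,
$$\lim_{T\to\infty}\frac{\log R_B(T)}{\log T}=\min\Big\{1,\ \max\Big\{0,\ 2-\frac d{K-2}\Big\}\Big\}.$$

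*Proof.* The warm start gives positive regret, which handles exponent zero. The only pair with $K\le4$ and $d/2<K-2<d$ is $(4,3)$. The two theorems cover all other cases. ∎

The words "almost every" cannot be replaced by "every affinely independent"; see Remark C.5.

## 5. Conclusion

With many arms, the dimension of the user population determines whether diversity can replace exploration. Dimension $K-1$ is necessary and sufficient for learning, and dimension $2K-3$ recovers the logarithmic rate known for two arms. We leave open the exact exponent at $(K,d)=(4,3)$, where we prove $T^{1/2+o(1)}$ as an upper bound, and the extension to non-Gaussian noise.

## Appendix A. Related works

**Greedy learning with a shared context.** Bastani et al. (2021) is the closest work. With two arms, each arm receives a half-space of users, and covariate diversity makes every half-space informative. With more arms, the choice cones can degenerate. Their results use ordinary least squares and sub-Gaussian noise, whereas ours use ridge regression and Gaussian noise. The observation that an estimate inside the hull of the others is never chosen is elementary, and we do not claim it.

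**Smoothed and anti-concentrated features.** Kannan et al. (2018), Sivakumar et al. (2020) and Raghavan et al. (2023) perturb the feature vector of each arm. Kim and Oh (2024) impose an anti-concentration condition on the density of the features. Our model has features $\mathbf e_i\otimes x\in\mathbb R^{Kd}$, which are all determined by one vector and satisfy none of these assumptions.

**Incomplete learning.** Convergence of myopic rules to wrong decisions is classical (Lai and Robbins, 1982), and Banihashem et al. (2023) quantify it for bandits. Slivkins et al. (2025) show that, for finite model classes, greedy fails exactly when a decoy exists. Their extension to infinite classes requires a margin. In our model decoys exist for every $K\ge3$, and their codimension determines the regret.

**Diversity conditions.** Papini et al. (2021) compare spanning conditions on features. Kang (2026) restricts the requirement to decision-relevant error directions, and converts it into a fixed information gain that limits the number of bad rounds. Lemmas 4.1 and C.1 adapt these two steps. No theorem of that paper is used in our proofs.

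**What is new here.** Earlier results give either a success guarantee or a linear lower bound. We locate the boundary between the two for shared contexts, and identify a range of polynomial rates between them.

## Appendix B. Technical lemmas

We use three standard concentration bounds. Each holds with probability at least $1-\eta$, simultaneously for all $s$. Each may also be started at any fixed time, conditionally on the past. Here $\mathbb E_{u-1}$ denotes conditioning on $\mathcal F_{u-1}$.

**(F1)** For each arm $i$ (Abbasi-Yadkori et al., 2011, Theorem 1),
$$\Big\|\sum_{u\le s:\,a_u=i}x_u\varepsilon_u\Big\|^2_{V_i(s)^{-1}}\le\log\frac{\det V_i(s)}{\det V_i(0)}+2\log\frac1\eta .$$

**(F2)** For adapted $k\times k$ matrices $0\preceq X_u\preceq I$,
$$\sum_{u\le s}X_u\succeq\tfrac12\sum_{u\le s}\mathbb E_{u-1}X_u-\log(k/\eta)\,I .$$
This is Ville's inequality for the trace-exponential supermartingale of Tropp (2011), using $\log\mathbb E e^{-X}\preceq-\frac12\mathbb EX$.

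**(F3)** For adapted scalars $X_u\in[0,1]$, we have $\sum_{u\le s}X_u\le2\sum_{u\le s}\mathbb E_{u-1}X_u+\log(1/\eta)$.

We also use two identities for ridge regression. The second describes one pull with data $(x,y)$:
$$V_ie_i=\sum_{u:\,a_u=i}x_u\varepsilon_u-\lambda\beta_i, \tag{3}$$
$$b_i^{\rm new}=b_i+\xi\,V_i^{-1}x,\qquad \xi=\frac{y-x^\top b_i}{1+x^\top V_i^{-1}x}. \tag{4}$$

Finally, (C1) gives $P(|x^\top v|\le u)\le Cu$ for unit vectors $v$. Hence for every $c_1>0$ there is $c_2>0$ with
$$P(E)\ge c_1\ \Longrightarrow\ \mathbb E[xx^\top\mathbf 1_E]\succeq c_2I. \tag{5}$$

**Proof of Lemma 4.1.** Let $\nu$ be the standard Gaussian measure. By (C1), $P(\mathcal C)\ge c\,\nu(\mathcal C)$ for every cone, and $P(dx)\le C\mathbf 1\{|x|\le1\}\nu(dx)$. It therefore suffices to bound the mean of $g(x)\mathbf 1\{|x|\le1\}$ under $\nu(\cdot\mid\mathcal C)$.

Write $x=w+v$ with $w\in N^\perp$ and $v\in N$. The value $v^\top y$ is the same for all $y\in Y$. So, given $w$, the constraint $x\in\mathcal C$ restricts $v$ to a half-space, to all of $N$, or to the empty set. Only fibers that meet the unit ball contribute, and each of them has Gaussian measure at least $\mathbb P(N(0,1)\ge1)$. On these fibers the conditional density of $v$ is bounded by a constant. This proves (1). For (2), take $g$ to be the indicator of a slab. ∎

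**Lemma B.1 (Size of a choice cone).**

(a) If $z$ and all points of $Y$ have norm at most $D$, then
$$P(\mathcal C(z;Y))\ge c\,\big(\operatorname{dist}(z,\operatorname{aff}Y)/D\big)^{|Y|-1}.$$
For $|Y|=1$ the right side is read as $c$.

(b) Let $Y^\star$ be the vertex set of an $r$-dimensional simplex with centroid $z_0$, where $r\ge1$. There are $\eta_0,C>0$ with the following property. Suppose $|z-z_0|\le\eta_0$, and $Y$ is obtained by moving each point of $Y^\star$ by at most $h$. Then
$$P(\mathcal C(z;Y))\le C\big(\operatorname{dist}(z,\operatorname{aff}Y^\star)+h\big)^r.$$
If $r=d$ and $h<\eta_0$, the probability is zero.

*Proof.* (a) For $|Y|=1$ the cone contains a half-space. Otherwise write $z=z'+\delta n$, with $z'\in\operatorname{aff}Y$ and $n$ a unit normal; we may assume $\delta>0$. Let $x^\parallel$ be the component of $x$ parallel to $\operatorname{aff}Y$. The cone contains $\{x^\top n\ge1,\ |x^\parallel|\le\delta/(2D)\}$, which has Gaussian measure at least $c(\delta/D)^{|Y|-1}$.

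(b) Let $z'$ be the projection of $z$ onto $\operatorname{aff}Y^\star$, let $\delta=|z-z'|$, and define $x^\parallel$ relative to $Y^\star$. For small $\eta_0$, the simplex contains the relative ball of radius $\eta_0$ around $z'$. Every $x\in\mathcal C(z;Y)$ then satisfies
$$x^\top z'+\delta|x|\ \ge\ \max_{y\in Y}x^\top y\ \ge\ x^\top z'+\eta_0|x^\parallel|-h|x|.$$
Thus $\eta_0|x^\parallel|\le(\delta+h)|x|$, and both claims follow. ∎

Call a finite family of points *$\kappa$-regular* if each has norm at most $1/\kappa$ and lies at distance at least $\kappa$ from the affine hull of the others.

**Lemma B.2 (Stability).** Let $Y$ be $\kappa$-regular, and move each point by at most $h\le h_0(\kappa)$. Then $\Pi_{N(Y)}$ changes by at most $Ch$ in operator norm, and $\operatorname{dist}(z,\operatorname{aff}Y)$ changes by at most $C(1+|z|)h$.

*Proof.* Let $M$ have columns $y_j-y_0$. Regularity gives $|Ma|\ge\kappa\max_j|a_j|$. Hence $\Pi_{N(Y)}=I-M(M^\top M)^{-1}M^\top$ is locally Lipschitz in $M$, with a constant depending only on $\kappa$ and $d$. The distance equals $|\Pi_{N(Y)}(z-y_0)|$. ∎

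## Appendix C. Proofs for Section 4

In C.1–C.5 we assume $K\le d+1$ and fix $\kappa>0$. Let $\mathcal K$ be the set of $\kappa$-regular instances. As $\kappa\downarrow0$, these sets exhaust the affinely independent instances.

Fix a large time $t$ and put $\ell=\log t$. Constants $c,C$ do not depend on $t$ or on $B\in\mathcal K$. The symbol $\Lambda$ denotes a quantity of the form $C\ell^C$, which may change between occurrences.

By (3) and (F1), for $B\in\mathcal K$ the following holds with probability at least $1-t^{-2}$:
$$\|e_i(s)\|_{V_i(s)}\le\ell\qquad\text{for all } i \text{ and all } s\le t. \tag{6}$$
On this event, $|b_i(s)|\le C\ell$.

### C.1 Unsettled arms are rarely played

Given a threshold $H=\ell^A$ with $A\ge3$ fixed, call arm $j$ *settled* at time $s$ if $V_j(s)\succeq HI$. Let $S_s$ be the set of settled arms. It increases with $s$. Put
$$p_s=\mathbb P(a_{s+1}\notin S_s\mid\mathcal F_s).$$
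Under (6), settled arms have $|e_j|\le\ell^{-1/2}$. By Lemma B.2, their estimates form a $\kappa/2$-regular family.

**Lemma C.1.** For $B\in\mathcal K$, with probability at least $1-Ct^{-2}$,
$$\sum_{s<t}p_s\le\Lambda\qquad\text{and}\qquad\#\{s<t:a_{s+1}\notin S_s\}\le\Lambda .$$

*Proof.* Consider a time $s$ after the warm start at which the inequalities in (6) hold and $S=S_s$ omits some arm. Write $x=x_{s+1}$ and $a=a_{s+1}$. We claim that
$$\mathbb P\big(a\notin S,\ \|x\|_{V_a(s)^{-1}}\ge1/\Lambda\ \big|\ \mathcal F_s\big)\ge p_s/2. \tag{7}$$
If $S\neq\emptyset$, the event $a\notin S$ is, up to a null set, the union of the cones $\mathcal C(b_i;b_S)$ over $i\notin S$.

*Case 1: $S$ is empty, or some $i\notin S$ has $\operatorname{dist}(b_i,\operatorname{aff}b_S)\ge\kappa/4$.* Lemma B.1(a) gives $p_s\ge1/\Lambda$. Each unsettled arm $j$ has a unit vector $v_j$ with $v_j^\top V_jv_j<H$, so $\|x\|_{V_j^{-1}}\ge|x^\top v_j|/\sqrt H$. For small $c$, the probability that $|x^\top v_j|\le cp_s$ for some $j\notin S$ is at most $p_s/2$. This gives (7).

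*Case 2: $S\ne\emptyset$, and every $j\notin S$ has $\operatorname{dist}(b_j,\operatorname{aff}b_S)<\kappa/4$.* Lemma B.2 gives $\operatorname{dist}(\beta_j,\operatorname{aff}b_S)\ge\kappa/2$, so $|\Pi_{N(b_S)}e_j|\ge\kappa/4$. By (2), for all $i,j\notin S$,
$$P\big(x\in\mathcal C(b_i;b_S),\ |x^\top e_j|\le u\big)\le Cu\,p_s .$$
Sum over $i,j$ and take $u$ to be a small constant. Since (6) gives $\|x\|_{V_j^{-1}}\ge|x^\top e_j|/\ell$, we again obtain (7).

Each pull counted in (7) multiplies some $\det V_j$ by at least $1+\Lambda^{-2}$. These determinants stay between $\lambda^d$ and $(\lambda+t)^d$, so the number of such pulls is polylogarithmic. The scalar case of (F2) now bounds $\sum p_s$, and (F3) bounds the count. ∎

### C.2 A failure is a stall

Take $H=\ell^3$, and let $n_1$ be the corresponding bound in Lemma C.1. For a small constant $c_0$, define the failure event
$$\mathcal B_t=\Big\{\min_i\lambda_{\min}(V_i(t))<c_0t\Big\}.$$

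**Lemma C.2.** Let $B\in\mathcal K$. Outside an event of probability $Ct^{-2}$, both (6) and Lemma C.1 hold, and $\mathcal B_t$ implies the following. There are an interval $\mathcal I=[s_1,s_2]\subset[0,t/2]$ of length at least $t/\Lambda$ and a set $S$ with $2\le|S|<K$ such that:

1. $S_s=S$ on $\mathcal I$, and only arms of $S$ are played in rounds $s_1+1,\dots,s_2$.
2. $V_j(s)\succeq ctI$ for $j\in S$ and $s\in\mathcal I$.
3. Each $i\notin S$ has been played at most $n_1$ times by time $s_2$, and its estimate on $\mathcal I$ satisfies
$$\operatorname{dist}(b_i,A_i)\le\Lambda\,(t^{-1/m}+t^{-1/2}).$$

*Proof.* By regularity and Lemma B.1(a), each settled arm beats the other settled arms with probability at least $2c_1$, for a constant $c_1>0$. After the warm start, therefore,
$$p_s\le c_1\ \Longrightarrow\ \mathbb P(a_{s+1}=j\mid\mathcal F_s)\ge c_1\quad\text{for all }j\in S_s. \tag{8}$$
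By Lemma C.1, $p_s\le c_1$ at all but $\Lambda$ times. By (5) and (F2), an arm settled at time $s_0$ then satisfies
$$V_j(s)\succeq\big(\tfrac12c_2(s-s_0)-\Lambda\big)I\qquad(s_0\le s\le t).$$
With $c_0=c_2/5$, the event $\mathcal B_t$ thus forces some arm to be unsettled at time $\lfloor t/2\rfloor$.

Since $S_s$ increases, it equals a fixed proper subset $S$ on a subinterval of $[0,t/2]$ of length at least $t/(3K)$. Statement 2 holds on the second half of that subinterval. Cut this half at the pulls of unsettled arms, of which there are at most $n_1$, and let $\mathcal I$ be the longest piece. Then statement 1 holds.

Some $s\in\mathcal I$ has $p_s\le\Lambda/t$. By Lemma B.1(a), this forces $|S|\ge2$ and, for $i\notin S$,
$$\operatorname{dist}(b_i,\operatorname{aff}b_S)\le\Lambda t^{-1/(|S|-1)}\le\Lambda t^{-1/m}.$$
Statement 2 and (6) give $|e_j|\le\Lambda t^{-1/2}$ for $j\in S$. Statement 3 follows from Lemma B.2 and the inclusion $\operatorname{aff}\beta_S\subset A_i$. ∎

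### C.3 Early estimates rarely land near a decoy

Let $\mu$ be the law under which the $\beta_j$ are i.i.d. $N(0,\lambda^{-1}I)$, and put $\bar{\mathbb P}=\int\mathbb P_B\,d\mu(B)$. Under $\bar{\mathbb P}$ and given $\mathcal F_s$, the $\beta_j$ are independent with laws $N(b_j(s),V_j(s)^{-1})$. This prior is only a device for proving a statement about almost every $B$.

**Lemma C.3.** Fix $0<\theta<q$ and an arm $i$. Let $\tau_n$ be the time of its $n$-th pull, and let $z_n=b_i(\tau_n)$. For every $\delta\ge1/t$,
$$\bar{\mathbb P}\Big(B\in\mathcal K,\ \exists\,1\le n\le n_1:\ \tau_n\le t,\ \operatorname{dist}(z_n,A_i)\le\delta\Big)\le\Lambda\delta^\theta+Ct^{-2}.$$

*Proof.* In this proof, "settled" refers to a larger threshold $H'=\ell^{A'}\ge\ell^4(\lambda+n_1)^2$. Let $n_2$ be the bound from Lemma C.1 for $H'$. Let $\mathcal G_s\in\mathcal F_s$ be the event that, at all times up to $s$:

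- all estimates have norm at most $\ell^2$;
- the settled estimates are $\kappa/2$-regular;
- each unsettled arm has been played at most $n_2$ times.

These events decrease in $s$, and $\mathbb P_B(\mathcal G_t^c)\le Ct^{-2}$ for $B\in\mathcal K$. Define
$$M_n=\bar{\mathbb E}\Big[(\delta+\operatorname{dist}(z_n,A_i))^{-\theta};\ \tau_n\le t,\ \mathcal G_{\tau_n-1}\Big].$$
Put $z_0=0$ and $M_0=\bar{\mathbb E}\operatorname{dist}(0,A_i)^{-\theta}$. The mean of i.i.d. Gaussian vectors is independent of their differences. So $\operatorname{dist}(0,A_i)$ is a multiple of a $\chi_q$ variable, and $M_0<\infty$.

We will prove that, uniformly in $1\le n\le n_1$,
$$M_n\le1+\Lambda M_{n-1}^{1-1/q}. \tag{9}$$
Induction then gives $M_n\le\max\{M_0,(1+\Lambda)^q\}$. The lemma follows by Markov's inequality and a union bound over $n$.

Condition on a history $\mathcal F_s$ in $\mathcal G_s$ and on $\tau_n=s+1$. Given $\mathcal F_s$, the latter event is independent of $B$. Let $S$ be the set of settled arms other than $i$. If there are none, let $S$ consist of one arbitrary arm other than $i$. Let $U$ be the set of remaining arms other than $i$.

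The event that $\|\beta_j-b_j\|_{V_j}>\ell$ for some $j\in S$ has conditional probability at most $Ce^{-\ell^2/4}$. Since $\delta^{-\theta}\le t^\theta$, it contributes at most $1$ to $M_n$. From now on we also condition on a value of $\beta_S$ outside this event. Let $\Pi=\Pi_{N(\beta_S)}$.

*Step 1: averaging over poorly known competitors.* Condition additionally on $\mathcal F_{s+1}$, and fix $j_0\in S$. In the space $N(\beta_S)$, which has dimension $q+|U|$, put
$$\zeta=\Pi(z_n-\beta_{j_0}),\qquad w_j=\Pi(\beta_j-\beta_{j_0})\quad(j\in U).$$
Then $\operatorname{dist}(z_n,A_i)=\operatorname{dist}(\zeta,\operatorname{span}\{w_j\})$ and $|\zeta|=\operatorname{dist}(z_n,\operatorname{aff}\beta_S)$.

The $w_j$ are independent Gaussians. Their means have norm at most $\Lambda$, and their covariances lie between $(\lambda+n_2)^{-1}I$ and $\lambda^{-1}I$. Their joint density is therefore at most $\Lambda$ times that of i.i.d. centered isotropic Gaussians with a suitable polylogarithmic variance.

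Under the isotropic law, the span is a uniformly random subspace of codimension $q$. The distance is then $|\zeta|W$, where $W\le1$ is the norm of $q$ coordinates of a uniform unit vector. Since $\theta<q$, we have $\mathbb EW^{-\theta}<\infty$. Hence
$$\bar{\mathbb E}\big[(\delta+\operatorname{dist}(z_n,A_i))^{-\theta}\mid\mathcal F_{s+1},\beta_S\big]\le\Lambda(\delta+|\zeta|)^{-\theta}. \tag{10}$$

*Step 2: averaging over the selecting user and the reward.* Write $V=V_i(s)$, $x=x_{s+1}$ and $\zeta_0=\Pi(z_{n-1}-\beta_{j_0})$. By (4),
$$\zeta=\zeta_0+\xi\,\Pi V^{-1}x .$$
Given $x$, the variable $\xi$ is centered Gaussian with variance $(1+x^\top V^{-1}x)^{-1}\in[\frac\lambda{1+\lambda},1]$. At the cost of a constant factor, we may replace it by an independent standard Gaussian.

The user $x$ is conditioned to lie in the choice cone of arm $i$, or is unconditioned during the warm start. Lemma 4.1 thus applies with $N=N(\{b_j:j\ne i\})$. This subspace has dimension at least $q$ and is contained in $N(b_S)$.

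By Lemma B.2, $\|\Pi-\Pi_{N(b_S)}\|\le C\ell/\sqrt{H'}$; when $|S|=1$, both projections are the identity. For a unit vector $v\in N$, the choice of $H'$ gives
$$|\Pi V^{-1}v|\ \ge\ v^\top V^{-1}v-\frac{C\ell}{\sqrt{H'}}\ \ge\ \frac1{2(\lambda+n_1)} .$$
Fix $\xi\neq0$. On each fiber $x=w+v$, it follows that $|\zeta|\ge|\xi|\,|v-v_0|/\Lambda$ for some $v_0\in N$. Since $\theta<\dim N$, (1) gives $\mathbb E_x|\zeta|^{-\theta}\le\Lambda|\xi|^{-\theta}$. Moreover, $|\zeta|\ge|\zeta_0|/2$ whenever $|\xi|\le\lambda|\zeta_0|/2$. Together these bounds give
$$\mathbb E_x(\delta+|\zeta|)^{-\theta}\le\Lambda(\delta+|\zeta_0|+|\xi|)^{-\theta}\le\Lambda|\xi|^{-\theta/q}(\delta+|\zeta_0|)^{-\theta(1-1/q)}. \tag{11}$$

Now $\mathbb E|\xi|^{-\theta/q}<\infty$, and $|\zeta_0|\ge\operatorname{dist}(z_{n-1},A_i)$. Combine (10) and (11), remove the conditioning, and sum over $s<t$:
$$M_n\le1+\Lambda\,\bar{\mathbb E}\Big[(\delta+\operatorname{dist}(z_{n-1},A_i))^{-\theta(1-1/q)};\ \tau_n\le t,\ \mathcal G_{\tau_n-1}\Big].$$
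The event here is contained in the one defining $M_{n-1}$. Jensen's inequality gives (9). ∎

### C.4 Three arms do not stall

**Lemma C.4.** If $K=3$ and $B\in\mathcal K$, then $\mathbb P_B(\mathcal B_t)\le Ct^{-2}$.

*Proof.* Project the three estimates onto the plane of the true triangle. Let $Z_s$ be twice the signed area of the projected triangle. This quantity is affine in each estimate. With $a=a_{s+1}$ and $x=x_{s+1}$, (4) gives
$$Z_{s+1}-Z_s=g_s\,(\varepsilon_{s+1}-x^\top e_a),\qquad g_s=\frac{(\nabla_{b_a}Z_s)^\top V_a^{-1}x}{1+x^\top V_a^{-1}x}.$$

Suppose an interval $\mathcal I$ as in Lemma C.2 exists. Then $|S|=2$, and Lemma B.1(a) gives $|Z_s|\le\Lambda p_s$ on $\mathcal I$. Hence $\sum_{\mathcal I}|Z_s|\le\Lambda$. By choosing new endpoints in the first and last thirds of $\mathcal I$, we may assume $|Z_{s_1}|,|Z_{s_2}|\le\Lambda/t$.

On $\mathcal I$ one estimate is frozen, and the other two are within $\Lambda t^{-1/2}$ of their true values. Thus $|Z_s|\le\Lambda t^{-1/2}$ and $|g_s|\le\Lambda/t$. With sums over $s_1\le s<s_2$,
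$$\sum(Z_{s+1}-Z_s)^2=Z_{s_2}^2-Z_{s_1}^2+2\sum Z_sg_s\,x^\top e_a-2\sum Z_sg_s\varepsilon_{s+1}.$$
The first three terms on the right total at most $\Lambda t^{-3/2}$.

For the last term, apply Ville's inequality to the Gaussian exponential martingale with parameter $t^{5/4}$, from each starting time. With probability at least $1-t^{-2}$, all intervals satisfy
$$-\sum Z_sg_s\varepsilon_{s+1}\le\tfrac12t^{5/4}\sum Z_s^2g_s^2+3\ell\,t^{-5/4}.$$
On $\mathcal I$ we have $\sum Z_s^2g_s^2\le\Lambda t^{-5/2}$. Therefore
$$\sum(Z_{s+1}-Z_s)^2\le\Lambda t^{-5/4}. \tag{12}$$

On the other hand, $|\nabla_{b_j}Z_s|$ is the length of the projected side opposite to $b_j$. The side joining the two settled estimates has length at least $\kappa/2$. So some $j\in S$ has $|\nabla_{b_j}Z_s|\ge\kappa/4$, and then $|V_j^{-1}\nabla_{b_j}Z_s|\ge c/t$.

When $p_s\le c_1$, (8) and the bounded density show that $|g_s|\ge c/t$ with conditional probability at least $c_1/2$. By (C2), $|Z_{s+1}-Z_s|\ge c/t$ then has conditional probability bounded below by a constant. Apply (F2) from each starting time. Outside an event of probability $t^{-2}$, at least $t/\Lambda$ increments in $\mathcal I$ are this large. The sum in (12) is then at least $1/(\Lambda t)$, a contradiction for large $t$. ∎

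### C.5 Proof of Theorem 4.2

Let $B\in\mathcal K$ and $h=\max_j|e_j(t)|$. If greedy chooses $j$ in round $t+1$ while $i\ne j$ is optimal, then $0\le x^\top(\beta_i-\beta_j)\le2h$. This event has probability at most $Ch$, so the conditional regret is at most $Ch^2$.

By (3), $\mathbb E_B|V_j(t)e_j(t)|^2\le Ct$. Hence $\mathbb E_B[h^2;\mathcal B_t^c]\le C/t$, and
$$R_B(T)\le C\log T+C\sum_{t\le T}\mathbb P_B(\mathcal B_t)\qquad(T\ge2). \tag{13}$$
For $K=3$, Lemma C.4 finishes the proof.

For $K\ge4$ we have $m\ge2$. Lemmas C.2 and C.3, with $\delta=\Lambda t^{-1/m}$, give
$$\int_{\mathcal K}\mathbb P_B(\mathcal B_t)\,d\mu(B)\le\Lambda t^{-\theta/m}+Ct^{-2}.$$
Let $\gamma\ge0$ satisfy $\gamma>1-q/m=2-d/m$. Choose $\theta<q$ with $\gamma+\theta/m>1$. By Tonelli's theorem,
$$\sum_tt^{-\gamma}\,\mathbb P_B(\mathcal B_t)<\infty\qquad\text{for almost every }B\in\mathcal K.$$
For these $B$, the sum in (13) is $O(T^\gamma)$. If $d>2m$, we may take $\gamma=0$. Taking countably many values of $\gamma$ and $\kappa$ proves the theorem. ∎

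### C.6 Proof of Theorem 4.3

Constants may now depend on $B$. Relabel the arms so that $\beta_K$ is a vertex of $\operatorname{conv}B$. Put $r=\min\{m,d\}$ and $J=\{1,\dots,r+1\}$. Then $\beta_J$ spans an $r$-dimensional simplex, whose centroid we denote by $z_0$. Call the arms outside $J$ *idle*. Arm $K$ is idle, so
$$\Delta:=\mathbb E\Big[\max_ix^\top\beta_i-\max_{j\in J}x^\top\beta_j\Big]>0 .$$

Consider the *reduced process*, which uses the same users and noise but is greedy over $J$ only after the warm start. It is independent of the warm-start estimates of the idle arms. It agrees with the true process until an idle arm is first chosen greedily.

*Step 1: a good start for the reduced process.* Fix a large time $t_0$, and consider the following nominal data, with all users in $\{|x|<r_0\}$.

- In the warm start of each $j\in J$, take users parallel to $\beta_j$ and rewards that make $b_j=\beta_j$.
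- Afterwards, take noiseless rewards, which keep $b_j=\beta_j$. Let the users cycle through a fixed list containing $d$ linearly independent interior points of each choice cone of $\beta_J$.

Then $V_j(t_0)\succeq2c_3t_0I$ for $j\in J$, with $c_3$ independent of $t_0$. Every listed user satisfies $\max_{j\in J}x^\top\beta_j>x^\top z_0$.

By (C1) and (C2), a small neighborhood $E$ of these data has positive probability. By continuity, we can choose $E$ and $0<\eta\le\eta_0$ so that on $E$, for all $j\in J$ and $Kn_0<s\le t_0$,
$$V_j(t_0)\succeq c_3t_0I,\qquad\|e_j(t_0)\|_{V_j(t_0)}\le1,\qquad\max_{j\in J}x_s^\top b_j(s-1)>x_s^\top z_0+\eta .$$

*Step 2: the reduced process converges.* Condition on a history in $E$, and apply (F1) and (F2) from time $t_0$. With probability at least $3/4$, for all $s\ge t_0$ and $j\in J$,
$$\|e_j(s)\|_{V_j(s)}\le C\sqrt{\log s},$$
$$V_j(s)\succeq c_3t_0I+\tfrac12\sum_{t_0<u\le s}\mathbb E_{u-1}\big[x_ux_u^\top\mathbf 1\{a_u=j\}\big]-CI .$$
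While the errors are small, each summand is at least $cI$, by Lemmas B.1(a) and B.2 and by (5). For large $t_0$, induction on $s$ therefore gives $V_j(s)\succeq csI$ and
$$\max_{j\in J}|e_j(s)|\le s^{-2/5}\qquad\text{for all }s\ge t_0. \tag{14}$$

*Step 3: placing the idle estimates.* The warm-start estimate of an idle arm has a density bounded below on each bounded set. To see this, write it as $z=b+\xi V^{-1}x$ by (4), and restrict to a positive-probability event on which $b$ is bounded. The pair $(x,\xi)$ has density bounded below on $\{|x|\le r_0\}\times[M,2M]$. For large $M$, each map $x\mapsto b+\xi V^{-1}x$ covers the given bounded set and has bounded Jacobian.

Let $D$ be the event that all idle estimates lie within $\eta$ of $z_0$. If $m<d$, arm $K$ is the only idle arm, and we also require $\operatorname{dist}(b_K,A_K)\le\delta:=c_4T^{-1/m}$. For large $T$,
$$\mathbb P(D)\ge c\quad\text{if }m\ge d,\qquad\quad\mathbb P(D)\ge c\,\delta^q\quad\text{if }m<d .$$

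*Step 4: the idle arms stay idle.* On $E\cap D$, no idle arm is chosen greedily up to time $t_0$. Suppose the processes still agree at a time $s\ge t_0$ at which the bound in (14) holds. Lemma B.1(b) bounds the probability that an idle arm is chosen next. It is zero if $m\ge d$, and at most $C(\delta+s^{-2/5})^m$ otherwise. In the latter case $m\ge3$, so
$$\sum_{t_0\le s\le T}C(\delta+s^{-2/5})^m\le C'\big(c_4^m+t_0^{-1/5}\big).$$
Here $C'$ does not depend on $t_0$ or $c_4$. Taking $t_0$ large and $c_4$ small makes the sum at most $1/4$, and makes each term as small as we wish.

Consequently, for each $t_0\le s<T$, there is an event in $\mathcal F_s$ of probability at least $\frac12\mathbb P(E)\mathbb P(D)$ on which the conditional regret of the next round is at least $\Delta/2$. Summing over $s$ gives $R_B(T)\ge cT\,\mathbb P(D)$. This is at least $cT$ when $m\ge d$, and at least $cT^{1-q/m}=cT^{2-d/m}$ when $3\le m<d$. ∎

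**Remark C.5 (Exceptional instances exist).** Let $n_0=1$ and $5\le K\le d+1$. Take an affinely independent $B$ for which $\beta_1,\dots,\beta_{K-1}$ have centroid $0$. The warm-start estimate $b_K=yx/(\lambda+|x|^2)$ has norm at most $\delta$ with probability at least $c\delta$. The proof above then gives $R_B(T)\ge cT^{1-1/(K-2)}$, however large $d$ is.
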